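\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Boulevard Boosting: A Short Proof of Its Limiting Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the central limit theorem of Zhou and Hooker for Boulevard, an averaged form of gradient boosted trees. Convergence in the number of trees follows from the ordinary strong law of large numbers. The weights of the limit solve a linear equation, which bounds their norms by the triangle inequality and expresses the bias exactly through that of a random forest. No stochastic contraction theorem, series expansion or estimate of the decay of influence is needed. The theorem is recovered in full. It holds for errors with only a finite variance and for tree spaces of any size.
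\end{abstract}

\section{Introduction}

This paper revisits the asymptotic theory of Boulevard, a version of gradient boosted trees \citep{friedman2001} introduced by \citet{zh}, hereafter ZH.\footnote{Section and theorem numbers of ZH refer to arXiv:1806.09762, first posted in June 2018, in its revision of September 2019.} Following central limit theorems for random forests \citep{mentch2016,wager2018}, ZH obtained one for a boosting method, in which every tree depends on its predecessors. The setting is nonparametric regression. We observe $y_i=f(x_i)+\epsilon_i$ for $1\le i\le n$, where:
\begin{enumerate}[(M1)]
\item The $x_i$ are i.i.d.\ on $[0,1]^d$ with a density $\mu$ such that $0<c_1\le\mu\le c_2<\infty$.
\item $|f|\le M_f$, and $f$ is $\alpha$-Lipschitz for the Euclidean distance.
\item The $\epsilon_i$ are i.i.d., independent of the covariates, with mean $0$ and variance $\sigma_\epsilon^2<\infty$.
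\end{enumerate}
ZH also require the errors to be sub-Gaussian. Write $Y$, $F$ and $\epsilon$ for the vectors with entries $y_i$, $f(x_i)$ and $\epsilon_i$, and fix a learning rate $0<\lambda<1$.

\begin{algorithm}[Boulevard]\label{alg}
Put $\hat f_{0,n}=0$. For $b=1,2,\dots$:
\begin{itemize}
\item Draw a tree structure $q_b$ and a subsample $w_b\subseteq\{1,\dots,n\}$.
\item On each leaf $A$ of $q_b$, let $t_b$ be the mean of the residuals $y_i-\hat f_{b-1,n}(x_i)$ over those $i\in w_b$ with $x_i\in A$, or $0$ if there are none.
\item Set $\hat f_{b,n}=\frac{b-1}{b}\hat f_{b-1,n}+\frac{\lambda}{b}t_b=\frac{\lambda}{b}\sum_{j=1}^b t_j$.
\end{itemize}
\end{algorithm}

For tree structures that do not depend on the responses, ZH establish two facts at each point $x$. The second is their main theorem.
\begin{enumerate}
\item Convergence. As $b\to\infty$, $\hat f_{b,n}(x)$ tends almost surely to a kernel ridge regression $\hat f_n(x)=r_n^TY$.
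\item Asymptotic normality. Under conditions on the leaves and the subsamples,
\[
\frac{\hat f_n(x)-\frac{\lambda}{1+\lambda}f(x)}{\norm{r_n}_2}\xrightarrow{d}\mathcal N(0,\sigma_\epsilon^2),\qquad n\to\infty .
\]
\end{enumerate}

The original proof has three stages. Convergence comes from a stochastic contraction theorem in the style of \citet{almudevar}, proved with stopping times and adapted rotations. The bias is bounded by expanding a matrix inverse in powers, showing that the influence of a sample point decays exponentially with its distance, and treating near and far points separately. Finally, a fixed design limit theorem is carried to random designs by verifying its hypotheses along almost every infinite sample.

The closest later work builds on this plan. \citet{fang2025} treat dropout and parallel training within the stochastic contraction framework. \citet{fang2026} treat additive models and retain a restriction on the number of possible trees. For other boosting algorithms, \citet{ustimenko2023} obtain a kernel ridge limit, and \citet{dombry2026} prove a functional central limit theorem around a population boosting flow.

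We replace each of the three stages by a few lines.
\begin{enumerate}
\item In the maximum norm \emph{every individual tree} is nonexpansive, so there is no need to pass to conditional expectations. The strong law shows that the limit superior $L$ of the distance to the fixed point satisfies $L\le\lambda L$.
\item The weights satisfy $r_n+\lambda K_nr_n=\lambda k_n$, where $k_n$ and $K_n$ are the weights of a random forest. The inner product of this equation with $F$ gives the bias exactly. We never need to know where the weights $r_n$ are located.
\item The design enters the resulting bounds through a single count, the number of sample points near $x$. Markov's inequality controls it.
\end{enumerate}

We keep from ZH the kernel form of the limit, the split into noise and bias, and the elementary bounds on the forest weights. No result of theirs is assumed: all that we use is proved here. Other borrowed ideas are credited where they appear.

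Section~\ref{sec:trees} describes the trees and Section~\ref{sec:conv} treats convergence. Section~\ref{sec:limit} states the central limit theorem, checks that it contains that of ZH, and extends it to smaller leaves. Proofs are in the appendix, where Sections~\ref{pf:kernel}--\ref{pf:main} form the whole proof of the main theorem.

\section{Non-adaptive Trees}\label{sec:trees}

\subsection{Structures and Values}

A \emph{tree structure} $q$ is a finite partition of $[0,1]^d$ into boxes (products of intervals), called leaves. Let $A_q(z)$ be the leaf containing $z$, and let $N(A)=\#\{i:x_i\in A\}$. For a subsample $w$, the \emph{structure vector} $s(z;q,w)\in\mathbb R^n$ has $i$-th entry
\[
\frac{I(i\in w,\ x_i\in A_q(z))}{\#\{j\in w:x_j\in A_q(z)\}},\qquad 0/0=0 .
\]
These entries are nonnegative and their sum is at most $1$. With $s_j(z)=s(z;q_j,w_j)$ and $\hat Y_b=(\hat f_{b,n}(x_i))_{i\le n}$, Algorithm~\ref{alg} reads
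\begin{equation}\label{eq:alg}
\hat f_{b,n}(z)=\frac{\lambda}{b}\sum_{j=1}^b s_j(z)^T(Y-\hat Y_{j-1}).
\end{equation}

Structures are drawn from a law $\Q_n$ on a set $Q_n$. Both may depend on the covariates and on auxiliary data, such as a second sample. Let $\G_n$ be the $\sigma$-field generated by the covariates and the auxiliary data. Throughout, we work under the two standing assumptions of ZH, in the form implemented by their Algorithm~2.
\begin{enumerate}[(T1)]
\item Non-adaptivity. Given $\G_n$ and $Y$, the pairs $(q_b,w_b)$ are i.i.d. The structure $q_b$ has law $\Q_n$, and $w_b$ is an independent uniform subset of size $\theta_nn$, where $0<\theta_n\le1$.
\item Structure-value isolation. The error vector $\epsilon$ is independent of $\G_n$. Thus, given the covariates, the structures are independent of the responses.
\end{enumerate}

\subsection{The Forest Kernel}

Let $k_n(z)=\E_{q,w}[s(z;q,w)]$, and let $K_n$ be the $n\times n$ matrix with rows $k_n(x_i)^T$. These are $\G_n$-measurable, and $k_n(z)^TY$ is the prediction of the infinite random forest built from the same trees \citep[cf.][]{scornet2016}. The properties of $K_n$ below also appear in Theorem~2.1 of ZH.

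\begin{lemma}\label{lem:kernel}
Let $\pi(A)$ be the probability, over $w$, that some $i\in w$ has $x_i\in A$. Then $1-\pi(A)\le(1-\theta_n)^{N(A)}$, and
\begin{equation}\label{eq:k}
k_{n,i}(z)=\E_q\left[\frac{\pi(A)}{N(A)}\,I(x_i\in A)\right],\qquad A=A_q(z).
\end{equation}
The matrix $K_n$ is symmetric, and $\norm{K_nv}_p\le\norm{v}_p$ for all $v\in\mathbb R^n$ and $p\in\{1,2,\infty\}$.
\end{lemma}

In particular $I+\lambda K_n$ is invertible. From now on we fix $x\in[0,1]^d$, abbreviate $k_n=k_n(x)$, and define $r_n=[\lambda^{-1}I+K_n]^{-1}k_n$. Equivalently,
\begin{equation}\label{eq:r}
r_n+\lambda K_nr_n=\lambda k_n .
\end{equation}

\section{Convergence}\label{sec:conv}

\begin{theorem}[Convergence for a Fixed Sample]\label{thm:conv}
Given $\G_n$ and $Y$, almost surely
\[
\lim_{b\to\infty}\hat f_{b,n}(x)=r_n^TY=:\hat f_n(x).
\]
\end{theorem}

If the residual vector in \eqref{eq:alg} were frozen at its intended limit, the sum would have i.i.d.\ terms. Freezing it costs at most $\lambda$ times the average of the past errors, and $\lambda<1$. Arguments of this type are familiar from averaged fixed point iterations \citep{mann1953} and from stochastic approximation with maximum norm contractions \citep{tsitsiklis1994}.

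ZH truncate the fitted values at a large level $M$. Our proof shows that $\norm{\hat Y_b}_\infty\le\frac{\lambda}{1-\lambda}\norm{Y}_\infty$ for all $b$. For large $M$ the truncation therefore never acts, and the two algorithms coincide.

\section{Limiting Distribution}\label{sec:limit}

\subsection{Leaf Sizes and Rates}

Let $d_n>0$ and $m_n\ge1$ be deterministic. Let $E_n\in\G_n$ be the event that every leaf $A$ of every $q\in Q_n$ satisfies:
\begin{enumerate}[(L1)]
\item Locality: $\operatorname{diam}(A)\le d_n$.
\item Minimal count: $N(A)\ge m_n$.
\end{enumerate}
On $E_n$, a given leaf is missed by the subsample with probability at most $p_n=(1-\theta_n)^{m_n}$. We use three rate conditions.
\begin{enumerate}[(R1)]
\item $nd_n^{d+2}\to0$.
\item $nd_n^d/m_n^2\to0$.
\item $\sqrt n\,p_n\to0$. This holds if $\theta_n=1$, or if $\theta_nm_n\ge\log n$, since then $p_n\le1/n$.
\end{enumerate}

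\subsection{Conditioned on the Sample}

Let $\beta_n(z)=k_n(z)^TF-f(z)$ be the bias of the forest at $z$. The next lemma is the main step. It reduces every question about Boulevard to the same question about the forest.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}[(i)]
\item For $p\in\{1,2,\infty\}$,
\[
\frac{\lambda}{1+\lambda}\norm{k_n}_p\le\norm{r_n}_p\le\frac{\lambda}{1-\lambda}\norm{k_n}_p .
\]
\item The bias of Boulevard is
\[
r_n^TF-\frac{\lambda}{1+\lambda}f(x)=\frac{\lambda}{1+\lambda}\Big(\beta_n(x)-\sum_{i=1}^n r_{n,i}\,\beta_n(x_i)\Big),
\]
and its absolute value is at most $\frac{\lambda}{1-\lambda^2}\sup_z|\beta_n(z)|$.
\end{enumerate}
\end{lemma}

ZH also compare the sizes of $r_n$ and $k_n$ for $p=2$ and $p=\infty$. Part (ii) takes the place of their Lemma~4.1 on exponential decay and of the bias calculation that rests on it, and it loses no logarithmic factor. It is in the spirit of \citet{buhlmann2003}, who express the bias of $L^2$ boosting through its base smoother.

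For the forest we need three bounds. Let $B_n=\{i:\norm{x_i-x}_2\le d_n\}$.

\begin{lemma}\label{lem:forest}
On $E_n$,
\[
\sup_z|\beta_n(z)|\le\alpha d_n+M_fp_n,\qquad \norm{k_n}_\infty\le\frac1{m_n},\qquad \sqrt{|B_n|}\,\norm{k_n}_2\ge1-p_n .
\]
\end{lemma}

\subsection{Random Design}

The two lemmas show that $r_n\ne0$ on $E_n$. Where $r_n=0$, the ratio below may be given any value.

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Assume (M1)--(M3), (T1), (T2), (R1)--(R3) and $P(E_n)\to1$. Then for every $x\in[0,1]^d$,
\begin{equation}\label{eq:clt}
\frac{\hat f_n(x)-\frac{\lambda}{1+\lambda}f(x)}{\norm{r_n}_2}\xrightarrow{d}\mathcal N(0,\sigma_\epsilon^2).
\end{equation}
\end{theorem}

\subsection{Leaf Volume and Tree Space Capacity}

For random designs, ZH secure (L2) by bounding the volume of the leaves from below and the cardinality of $Q_n$ from above. The second restriction can be removed by counting boxes instead of trees. This is a standard discretization; see \citet{wager2015} for a much finer one.

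\begin{lemma}\label{lem:volume}
If $nv_n/\log n\to\infty$, then with probability tending to one, every box $A\subseteq[0,1]^d$ of volume at least $v_n$ has $N(A)\ge c_1nv_n/8$.
\end{lemma}

\begin{corollary}[Theorem 4.2 of ZH]\label{cor:zh}
Assume (M1)--(M3), (T1) and (T2). Suppose that, uniformly over $Q_n$, the leaves have diameter $O(n^{-\frac1{d+1}})$ and volume $\Omega(n^{-\frac{d+1}{d+2}+\nu})$ for some $\nu>0$. Suppose also that $\theta_n\ge n^{-\frac1{d+2}}\log n$ for large $n$. Then \eqref{eq:clt} holds for every $x\in[0,1]^d$.
\end{corollary}

These are the rates that ZH fix in their Sections~4.2 and~4.4, and the estimator, centering and normalization are theirs. Their other hypotheses are not needed: sub-Gaussian errors, a bound on $|Q_n|$, a lower bound on $|B_n|$, and a separate lower bound on the leaf counts.

\subsection{Smaller Leaves}

ZH give their proofs at the rates above. They add that it is enough to have
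\begin{equation}\label{eq:range}
d_n=O\big(n^{-\frac1{d+2}-\eta_1}\big),\qquad m_n=\Omega\big(n^{\frac2{d+2}-d\eta_2}\big),\qquad \eta_2>\eta_1>0 .
\end{equation}
These rates imply (R1), but not always (R2). One more use of the Cauchy--Schwarz inequality deals with this.

\begin{theorem}\label{thm:small}
Theorem~\ref{thm:main} remains true with (R2) replaced by $m_n/(\log n)^d\to\infty$.
\end{theorem}

The proof uses the fact that a leaf containing $x$ and $x_i$ contains the box they span. This is the potential nearest neighbor idea of \citet{lin2006}, which \citet{shi2024} also use for Gaussian approximation of forests.

Under (R3), Theorem~\ref{thm:small} covers all of \eqref{eq:range} in which the exponent of $m_n$ is positive. That proviso cannot be dropped. Take $d=1$ and $\theta_n=1$, and always cut midway between consecutive sample points. Each leaf has one point, and almost surely the leaves have length $O(\log n/n)$. Here $K_n=I$, and the ratio in \eqref{eq:clt} equals $y_i-f(x)$ for the sample point $x_i$ nearest to $x$. Its limit is the law of $\epsilon_1$, which need not be normal.

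\section{Discussion}

Two facts carry the proof: each tree is nonexpansive in the maximum norm, and the limiting weights solve \eqref{eq:r}. Given these, the sequential nature of boosting costs only constants depending on $\lambda$, and what remains is the central limit theorem for an undersmoothed local average.

The proof of Theorem~\ref{thm:conv} uses (T1) only to obtain convergence of the averages of the structure vectors. It therefore also applies when finitely many initial trees are chosen arbitrarily, as in the eventual non-adaptivity of ZH. For \eqref{eq:clt}, the eventual law $\Q_n$ must still satisfy (T2).

The limitations of the original theorem remain. The number of trees tends to infinity before the sample size does, the normalization $\norm{r_n}_2$ is random, and trees whose splits keep following the residuals are not covered.

\begin{thebibliography}{99}

\bibitem[Almudevar(2022)]{almudevar}
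Almudevar, A. (2022). A stochastic contraction mapping theorem. Preprint.

\bibitem[B\"uhlmann and Yu(2003)]{buhlmann2003}
B\"uhlmann, P. and B. Yu (2003). Boosting with the $L_2$ loss: regression and classification. \emph{Journal of the American Statistical Association} 98, 324--339.

\bibitem[Dombry and Duchamps(2026)]{dombry2026}
Dombry, C. and J.-J. Duchamps (2026). A functional central limit theorem for kernel gradient flow and infinitesimal gradient boosting. arXiv:2606.25494.

\bibitem[Fang et~al.(2025)]{fang2025}
Fang, H., K. Tan, and G. Hooker (2025). Statistical inference for gradient boosting regression. \emph{Advances in Neural Information Processing Systems} 38. arXiv:2509.23127.

\bibitem[Fang et~al.(2026)]{fang2026}
Fang, H., K. Tan, J. Pipping-Gam\'on, and G. Hooker (2026). Statistical inference for explainable boosting machines. \emph{AISTATS}. arXiv:2601.18857.

\bibitem[Friedman(2001)]{friedman2001}
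Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. \emph{Annals of Statistics} 29, 1189--1232.

\bibitem[H\'ajek and \v{S}id\'ak(1967)]{hajek1967}
H\'ajek, J. and Z. \v{S}id\'ak (1967). \emph{Theory of Rank Tests}. Academic Press.

\bibitem[Lin and Jeon(2006)]{lin2006}
Lin, Y. and Y. Jeon (2006). Random forests and adaptive nearest neighbors. \emph{Journal of the American Statistical Association} 101, 578--590.

\bibitem[Mann(1953)]{mann1953}
Mann, W. R. (1953). Mean value methods in iteration. \emph{Proceedings of the American Mathematical Society} 4, 506--510.

\bibitem[Mentch and Hooker(2016)]{mentch2016}
Mentch, L. and G. Hooker (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. \emph{Journal of Machine Learning Research} 17(26), 1--41.

\bibitem[Scornet(2016)]{scornet2016}
Scornet, E. (2016). Random forests and kernel methods. \emph{IEEE Transactions on Information Theory} 62, 1485--1500.

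\bibitem[Shi et~al.(2024)]{shi2024}
Shi, Z., C. Bhattacharjee, K. Balasubramanian, and W. Polonik (2024). Multivariate Gaussian approximation for random forest via region-based stabilization. arXiv:2403.09960.

\bibitem[Tsitsiklis(1994)]{tsitsiklis1994}
Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning} 16, 185--202.

\bibitem[Ustimenko et~al.(2023)]{ustimenko2023}
Ustimenko, A., A. Beliakov, and L. Prokhorenkova (2023). Gradient boosting performs Gaussian process inference. \emph{ICLR}. arXiv:2206.05608.

\bibitem[Wager and Athey(2018)]{wager2018}
Wager, S. and S. Athey (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{Journal of the American Statistical Association} 113, 1228--1242.

\bibitem[Wager and Walther(2015)]{wager2015}
Wager, S. and G. Walther (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

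\bibitem[Zhou and Hooker(2022)]{zh}
Zhou, Y. and G. Hooker (2022). Boulevard: regularized stochastic gradient boosted trees and their limiting distribution. \emph{Journal of Machine Learning Research} 23(183), 1--44. arXiv:1806.09762.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:kernel}}\label{pf:kernel}
\begin{proof}
Given that $j$ specified indices lie outside $w$, a further index lies in $w$ with probability $\theta_nn/(n-j)\ge\theta_n$. This gives the bound on $1-\pi(A)$.

Fix $q$ and let $A=A_q(z)$. The $N(A)$ entries of $s(z;q,w)$ with $x_i\in A$ are exchangeable, and their sum has mean $\pi(A)$. The other entries vanish. This gives \eqref{eq:k}.

Since $x_j\in A_q(x_i)$ exactly when $A_q(x_i)=A_q(x_j)$, \eqref{eq:k} shows that $K_n$ is symmetric. Its entries are nonnegative, and its row sums, hence also its column sums, are at most $1$. This settles $p=\infty$ and $p=1$. It follows that the eigenvalues of the symmetric matrix $K_n$ lie in $[-1,1]$, which settles $p=2$.
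\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}
\begin{proof}
Let $H=\frac{\lambda}{1-\lambda}\norm{Y}_\infty$, so that $\lambda(\norm{Y}_\infty+H)=H$. Since $\norm{s_j(z)}_1\le1$, induction in \eqref{eq:alg} gives $\norm{\hat Y_b}_\infty\le H$ for all $b$.

Define $Y^*$ by $Y-Y^*=(I+\lambda K_n)^{-1}Y$, and put $f^*(z)=\lambda k_n(z)^T(Y-Y^*)$. Then $f^*(x_i)=Y_i^*$ and $f^*(x)=r_n^TY$. By the bound above, $L=\limsup_b\norm{\hat Y_b-Y^*}_\infty$ is finite. For $z\in\{x,x_1,\dots,x_n\}$, \eqref{eq:alg} gives
\[
\hat f_{b,n}(z)-f^*(z)=\lambda\Big(\frac1b\sum_{j=1}^b s_j(z)-k_n(z)\Big)^T(Y-Y^*)+\frac\lambda b\sum_{j=1}^b s_j(z)^T(Y^*-\hat Y_{j-1}).
\]
The first term tends to $0$ almost surely, by the strong law for bounded i.i.d.\ vectors. The second is at most $\frac\lambda b\sum_{j=1}^b\norm{\hat Y_{j-1}-Y^*}_\infty$ in absolute value. Hence, almost surely,
\[
\limsup_b|\hat f_{b,n}(z)-f^*(z)|\le\lambda L .
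\]
Taking $z=x_1,\dots,x_n$ gives $L\le\lambda L$, so $L=0$. Now take $z=x$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:transfer}}
\begin{proof}
Since $\norm{K_nr_n}_p\le\norm{r_n}_p$, the triangle inequality in \eqref{eq:r} gives
\[
(1-\lambda)\norm{r_n}_p\le\lambda\norm{k_n}_p\le(1+\lambda)\norm{r_n}_p,
\]
which is (i). For (ii), take the inner product of \eqref{eq:r} with $F$. As $K_n$ is symmetric and $(K_nF)_i=f(x_i)+\beta_n(x_i)$, we get
\[
(1+\lambda)\,r_n^TF+\lambda\sum_{i=1}^n r_{n,i}\,\beta_n(x_i)=\lambda f(x)+\lambda\beta_n(x).
\]
This is the stated identity. The bound follows because $1+\norm{r_n}_1\le\frac1{1-\lambda}$, by (i) and $\norm{k_n}_1\le1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:forest}}
\begin{proof}
By \eqref{eq:k}, $k_n(z)^TF=\E_q[\pi(A)\bar f_A]$, where $\bar f_A$ is the mean of $f$ over the sample points in $A=A_q(z)$. On $E_n$,
\[
|\pi(A)\bar f_A-f(z)|\le|\bar f_A-f(z)|+(1-\pi(A))M_f\le\alpha d_n+M_fp_n ,
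\]
which gives the first bound. The second follows from \eqref{eq:k} and (L2). For the third, $k_n$ is supported on $B_n$ by (L1), so the Cauchy--Schwarz inequality gives
\[
\sqrt{|B_n|}\,\norm{k_n}_2\ge\norm{k_n}_1=\E_q[\pi(A_q(x))]\ge1-p_n .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Main Theorem)}\label{pf:main}
\begin{proof}
By Theorem~\ref{thm:conv}, on $E_n$ the ratio in \eqref{eq:clt} equals $a_n^T\epsilon+\delta_n$, where
\[
a_n=\frac{r_n}{\norm{r_n}_2},\qquad \delta_n=\frac{r_n^TF-\frac{\lambda}{1+\lambda}f(x)}{\norm{r_n}_2}.
\]
Off $E_n$, set $a_n=(1,0,\dots,0)^T$ and $\delta_n=0$. Once $p_n\le1/2$, Lemmas~\ref{lem:transfer} and~\ref{lem:forest} give, on $E_n$,
\[
|\delta_n|\le\frac{2}{1-\lambda}(\alpha d_n+M_fp_n)\sqrt{|B_n|},\qquad
\norm{a_n}_\infty\le\frac{2(1+\lambda)}{1-\lambda}\cdot\frac{\sqrt{|B_n|}}{m_n}.
\]
We have $|B_n|\le n$. Also $\E|B_n|\le c_2n(2d_n)^d$, so $|B_n|=O_p(nd_n^d)$ by Markov's inequality. Thus $\delta_n\xrightarrow{p}0$ by (R1) and (R3), and $\norm{a_n}_\infty\xrightarrow{p}0$ by (R2).

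It remains to show that $a_n^T\epsilon\xrightarrow{d}\mathcal N(0,\sigma_\epsilon^2)$. This is the classical limit theorem for weighted sums \citep{hajek1967}; we include its proof because our weights are random. Let $\varphi$ be the characteristic function of $\epsilon_1$, and put
\[
h(u)=\sup_{0<|t|\le u}t^{-2}\big|\varphi(t)-e^{-\sigma_\epsilon^2t^2/2}\big|,\qquad h(0)=0 .
\]
By (M3) and Taylor's theorem, $h\le\sigma_\epsilon^2$ and $h(u)\to0$ as $u\to0$. The unit vector $a_n$ is $\G_n$-measurable and $\epsilon$ is independent of $\G_n$. Since $|\prod u_i-\prod v_i|\le\sum|u_i-v_i|$ for complex numbers of modulus at most $1$,
\[
\Big|\E\big[e^{\ii t a_n^T\epsilon}\,\big|\,\G_n\big]-e^{-\sigma_\epsilon^2t^2/2}\Big|
\le\sum_{i=1}^n\Big|\varphi(ta_{n,i})-e^{-\sigma_\epsilon^2t^2a_{n,i}^2/2}\Big|
\le t^2h\big(|t|\,\norm{a_n}_\infty\big).
\]
For each $t$ the right side is bounded and tends to $0$ in probability, so its mean tends to $0$. L\'evy's continuity theorem, Slutsky's theorem and $P(E_n)\to1$ complete the proof.
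\end{proof}

\subsection{Proof of Lemma \ref{lem:volume}}
\begin{proof}
Take $n$ so large that $v_n\ge4d/n$. Rounding the endpoints of $A$ inward to multiples of $1/n$ removes volume at most $2d/n$. So $A$ contains an open grid box of volume at least $v_n/2$, and there are at most $(n+1)^{2d}$ such boxes. For any fixed one, $A'$, the count $N(A')$ is binomial with success probability $\rho\ge c_1v_n/2$. With $m=c_1nv_n/8$,
\[
P(N(A')<m)\le e^m\,\E e^{-N(A')}\le e^m(1-\rho/2)^n\le e^{m-n\rho/2}\le e^{-m}.
\]
Finally, $(n+1)^{2d}e^{-m}\to0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:zh}}
\begin{proof}
Take $d_n=Cn^{-\frac1{d+1}}$ with $C$ large, and $m_n=n^{\frac1{d+2}}$. Lemma~\ref{lem:volume} applies with $nv_n$ of order $n^{\nu}m_n$, so $P(E_n)\to1$. Conditions (R1)--(R3) hold because
\[
nd_n^{d+2}=O\big(n^{-\frac1{d+1}}\big),\qquad \frac{nd_n^d}{m_n^2}=O\big(n^{-\frac{d}{(d+1)(d+2)}}\big),\qquad \theta_nm_n\ge\log n .\qedhere
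\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:small}}
\begin{proof}
Condition (R2) was used only to show that $\norm{a_n}_\infty\xrightarrow{p}0$. By Lemma~\ref{lem:transfer}(i), it suffices to show that $\norm{k_n}_\infty/\norm{k_n}_2\xrightarrow{p}0$.

Let $R_i$ be the smallest closed box containing $x$ and $x_i$, and let $g_i=N(R_i)^{-1/2}$. If $x_i\in A=A_q(x)$, then $R_i\subseteq A$, so $g_i\ge N(A)^{-1/2}$. On $E_n$, \eqref{eq:k} therefore gives
\begin{equation}\label{eq:pnn}
\norm{g}_2\norm{k_n}_2\ge g^Tk_n\ge\E_q\bigg[\frac{\pi(A)}{\sqrt{N(A)}}\bigg]\ge\sqrt{m_n}\;\E_q\bigg[\frac{\pi(A)}{N(A)}\bigg]\ge\sqrt{m_n}\,\norm{k_n}_\infty .
\end{equation}
Given $x_1$, the count $N(R_1)-1$ is binomial with $n-1$ trials and success probability $\rho\ge c_1\prod_{l=1}^d|x_1^{(l)}-x^{(l)}|$, where superscripts denote coordinates. This product is almost surely positive. For $n\ge3$ put $\eta=1/\log n\in(0,1)$. Then
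\[
\E[g_1^2\mid x_1]=\frac{1-(1-\rho)^n}{n\rho}\le\min\Big\{1,\frac1{n\rho}\Big\}\le(n\rho)^{\eta-1}.
\]
Since $\int_0^1|u-c|^{\eta-1}\,du\le2/\eta$ for $c\in[0,1]$, and $n^\eta=e$,
\[
\E\norm{g}_2^2=n\,\E g_1^2\le n^{\eta}c_1^{\eta-1}c_2\,(2/\eta)^d=O\big((\log n)^d\big).
\]
By \eqref{eq:pnn} and Markov's inequality, $\norm{k_n}_\infty^2/\norm{k_n}_2^2=O_p\big((\log n)^d/m_n\big)$, which tends to $0$ in probability.
\end{proof}

\end{document}
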